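# Non-stationary Online Learning for Nonlinear Models: Tight Dynamic Regret at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao and Sugiyama (2025) proved an $\tilde O(d+dT^{1/3}P_T^{2/3})$ dynamic regret bound for mixable losses, where $d$ is the number of parameters and $P_T$ is the path length of the comparators. Their theorem needs smoothness but not convexity, so it covers nonlinear models. For exp-concave problems, the factor $d$ in the path term has since been reduced to the optimal $d^{1/3}$. We show that this rate is unattainable for nonlinear models. With the squared or logistic loss, the minimax dynamic regret over smooth models is, up to constants and truncation at $T$,
$$d\ln(eT/d)+d^{1/3}T^{1/3}P_T^{2/3}+d^{4/5}T^{1/5}P_T^{4/5}.$$
With $s$ bounded derivatives, the last term becomes $T^{1/(2s+1)}(dP_T)^{2s/(2s+1)}$, for every $s\ge1$. The lower bound holds for well-specified data. The matching method does not know $P_T$, and it relies on removing the bias of a Gaussian comparator.

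## 1 Introduction

In online prediction, a learner sees a feature $x_t$, predicts $z_t$, and then sees a label $y_t$ and pays $\ell(z_t,y_t)$. It competes with a known model $h$ whose parameter drifts within $\mathcal W\subset\mathbb R^d$. Writing $f_t(w)=\ell(h(w,x_t),y_t)$, the dynamic regret and the path length (Zinkevich, 2003) are
$$\text{D-Reg}_T=\sum_{t=1}^T\ell(z_t,y_t)-\sum_{t=1}^Tf_t(u_t),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 .$$

For convex $f_t$, the optimal rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Baby and Wang (2021) showed that curvature improves it to $T^{1/3}P_T^{2/3}$, times a polynomial in $d$. Zhang et al. (2025) reduced this polynomial to $d$ through mixability. For exp-concave $f_t$, it was then lowered to $d^{2/3}$ (Wang et al., 2026a,b), and to $d^{1/3}$ with a matching lower bound (Li et al., 2026).

These later results use the convexity of $f_t$, which typically fails once $h$ is nonlinear in its parameter. Theorem 1 of Zhang et al. (2025) asks only that $\ell$ be mixable and $f_t$ be smooth. It is therefore natural to ask whether that theorem also improves to $d^{1/3}$, and whether more derivatives would help.

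**Table 1.** Path-dependent part of the regret. Logarithmic factors are omitted in the first two rows only.

| Setting | Reference | Regret bound | Matching lower bound |
|---|---|---|---|
| Exp-concave $f_t$ | Li et al. (2026) | $d^{1/3}T^{1/3}P_T^{2/3}$ | Yes |
| Smooth $f_t$, mixable $\ell$ | Zhang et al. (2025) | $dT^{1/3}P_T^{2/3}$ | No |
| Same, with bounded gradients | Theorems 1 and 3 | $d^{1/3}T^{1/3}P_T^{2/3}+T^{1/5}(dP_T)^{4/5}$ | Yes |
| $s$-smooth model, squared or logistic loss | Theorems 1 and 2 | $d^{1/3}T^{1/3}P_T^{2/3}+T^{\frac1{2s+1}}(dP_T)^{\frac{2s}{2s+1}}$ | Yes |

**Our Results.** For every integer $s\ge1$, all $T\ge d$ and all $P\ge0$, we prove that the minimax regret for $s$-smooth models and path length at most $P$ is of order
$$\mathsf R_s(T,d,P)=\min\Big\{T,\ d\ln\frac{eT}{d}+d^{\frac13}T^{\frac13}P^{\frac23}+T^{\frac1{2s+1}}(dP)^{\frac{2s}{2s+1}}\Big\}.\tag{1}$$
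The upper and lower bounds differ by a factor independent of $T$, $d$ and $P$.

The last term is the cost of nonlinearity. For $s=2$, it exceeds the exp-concave path term whenever $T/P<d^{7/2}$. More derivatives shrink this regime, but no finite number of them removes it.

Section 3 presents both bounds, and Section 4 draws consequences. Section 5 extends the case $s=2$ to arbitrary mixable losses. This settles how far Theorem 1 of Zhang et al. (2025) can be improved when gradients are bounded.

## 2 Preliminaries

### 2.1 Mixable Losses

**Definition 1** (Mixability; Vovk, 2001). A loss $\ell$ is $\eta$-mixable if every distribution $\nu$ over predictions admits a prediction $z$ such that, for all labels $y$,
$$\ell(z,y)\le-\tfrac1\eta\ln\mathbb E_{z'\sim\nu}\big[e^{-\eta\ell(z',y)}\big].$$

To *aggregate* a family of experts under a prior means to apply this definition to their exponential weights (Lemma 5).

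**Example 1** (Logistic loss). For $y\in\{\pm1\}$, the loss $\ln(1+e^{-yz})$ is convex, $1$-Lipschitz, $\frac14$-smooth and $1$-mixable on $\mathbb R$.

**Example 2** (Squared loss). For $z,y\in[-1,1]$, the loss $(z-y)^2$ is $\frac12$-mixable. In the upper bounds we extend it to $z\in\mathbb R$, using $(z-y)^2$ if $|z-y|\le2$ and $4|z-y|-4$ otherwise. The extension is convex, $4$-Lipschitz and $2$-smooth. Clipping $z$ to $[-1,1]$ never increases it. It is therefore $\frac12$-mixable with aggregated predictions in $[-1,1]$, where it equals the squared loss.

### 2.2 Smooth Models

For a $j$-linear form $A$, let $\|A\|$ be the supremum of $|A[e_1,\dots,e_j]|$ over Euclidean unit vectors. Let $\|A\|_F$ be its Frobenius norm.

**Definition 2** ($s$-smooth model). A model $h$ is $s$-smooth if, for every $x$, we have $|h(\cdot,x)|\le1$ on $\mathcal W$, and $\nabla^jh(\cdot,x)$ is $1$-Lipschitz on $\mathbb R^d$ for $j=0,\dots,s-1$.

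Other Lipschitz constants reduce to this case by rescaling $w$.

## 3 Minimax Regret for Online Prediction

### 3.1 Problem Setup

The learner knows $h$, $\ell$, $\mathcal W$ and the horizon $T\ge d$. As in Zhang et al. (2025), it may be improper.

**Assumption 1** (Bounded domain). $\mathcal W$ is a compact subset of the ball of radius $D$ around the origin.

**Assumption 2** (Smoothness). The model $h$ is $s$-smooth.

**Assumption 3** (Curved loss). The loss is $\eta$-mixable, and each $\ell(\cdot,y)$ is convex, $G$-Lipschitz and $H$-smooth on $\mathbb R$.

The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $s,D,\eta,G,H$. Both bounds are organized around the radius
$$\varepsilon_n=\min\big\{d/\sqrt n,\ (d/n)^{1/(2s)}\big\},\qquad n\ge d.\tag{2}$$
We will see that a movement of $\varepsilon_n$ within $n$ rounds costs the learner regret of order $d$.

### 3.2 A Hard Model

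Let $\mathcal W$ be the unit ball. By a volume comparison, a maximal subset of $\mathcal W$ with pairwise distances above $1/2$ has at least $2^d$ points. Label $2^d$ of them as $\theta_a$, for $a\in\{\pm1\}^d$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/25,\infty)$. Put $\psi(v)=\chi(\|v\|^2)$. The model has *linear features* $i\in[d]$ and *bump features* $(c,\varepsilon,i)\in\mathbb R^d\times(0,1]\times[d]$:
$$h(w,i)=w_i,\qquad h\big(w,(c,\varepsilon,i)\big)=\kappa\varepsilon^s\sum_{a\in\{\pm1\}^d}a_i\,\psi\Big(\frac{w-c}{\varepsilon}-\theta_a\Big).\tag{3}$$
Here $\kappa\in(0,1/4]$ is a sufficiently small constant depending only on $s$.

**Theorem 1.** *Let $\ell$ be the squared or logistic loss. The model (3) is $s$-smooth. For every $T\ge d$, every $P\ge0$ and every possibly randomized learner, there are a fixed data sequence and comparators in $\mathcal W$ with $P_T\le P$ such that*
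$$\mathbb E[\text{D-Reg}_T]\gtrsim\mathsf R_s(T,d,P).$$

*Proof sketch.* In each block of $n$ rounds, the comparator encodes $d$ fresh random signs in a vector of norm at most $\varepsilon$. A linear feature reads one sign at amplitude $\varepsilon/\sqrt d$. A bump feature reads it at amplitude of order $\varepsilon^s$, with no loss in $d$. At amplitude $\sqrt{d/n}$, each sign costs the learner a constant. The cheaper encoding reaches this amplitude at $\varepsilon\approx\varepsilon_n$. Nesting the bumps gives the static term. Appendix A.2 contains the proof.

### 3.3 A Matching Method

The method has two layers. A base-learner handles $n$ rounds during which the comparator stays near a center $c\in\mathcal W$. Precisely, $u_t=c+v_t$, where $v_{1:n}$ belongs to
$$\mathcal V_{n,\rho}=\Big\{v_{1:n}:\ \|v_1\|+\sum_{t=2}^n\|v_t-v_{t-1}\|\le\rho\Big\}.$$

**Splitting the model.** Expand $h$ around $c$ as
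$$h(c+v,x_t)=h(c,x_t)+q_t(v)+\phi_t(v),\qquad q_t(v)=\sum_{j=2}^{s-1}\frac{\nabla^jh(c,x_t)[v,\dots,v]}{j!}.\tag{4}$$
Thus $\phi_t$ collects the linear term and the Taylor remainder. For $s=1$ it consists of the remainder alone.

Let $\mathcal F_\mu$ be the set of functions $\langle b,v\rangle+r(v)$ on $\{\|v\|\le\rho\}$ such that $\|b\|\le1$, $r(0)=0$ and $r$ is $\mu$-Lipschitz. Taylor's theorem gives $\phi_t\in\mathcal F_\mu$ with $\mu=\rho^{s-1}$. Lemma 3 in Appendix A.1 constructs a *tracker* for such functions. It plays distributions $\pi_t$ over the ball and competes with every path in $\mathcal V_{n,\rho}$.

**Debiasing.** The polynomial $q_t$ is learned by exponential weights with a Gaussian prior. We replace it by the real polynomial
$$\tilde q_t(v)=\mathbb E_{\zeta'\sim\mathcal N(0,I_d)}\big[q_t(v+\mathrm i\sigma\zeta')\big],\qquad\mathrm i^2=-1,\tag{5}$$
whose mean under $\mathcal N(v,\sigma^2I_d)$ is exactly $q_t(v)$.

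> **Algorithm 1: Base-learner with horizon $n$, center $c$ and radius $\rho$**
>
> 1. Set $\Lambda=\Lambda_n=\lceil\log_2n\rceil+1$ and $\sigma^2=\rho^2\Lambda^2/d$.
> 2. An expert is a family $\omega=(\omega_I)$ of vectors indexed by the dyadic intervals $I$ of $[2^{\Lambda-1}]$. Under the prior $\nu$, these are independent $\mathcal N(0,\sigma^2I_d/\Lambda)$. Put $Z_t=\sum_{I\ni t}\omega_I$.
> 3. Each expert runs its own tracker with $\mu=\rho^{s-1}$, and predicts
> $$z_t^\omega=h(c,x_t)+\tilde q_t(Z_t)+\mathbb E_{v\sim\pi_t^\omega}[\phi_t(v)].$$
> 4. Output the aggregate of the experts under $\nu$.
> 5. After seeing $y_t$, give the tracker of $\omega$ the function $\ell'(z^\omega_t,y_t)\,\phi_t/G\in\mathcal F_\mu$.

A *schedule* partitions $[T]$ into intervals and assigns a center and a radius to each. It predicts by running Algorithm 1 on each interval.

> **Algorithm 2: Meta-learner**
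>
> Aggregate the constant prediction $0$, with prior mass $1/2$, and all schedules. The other half of the prior is the law of the following procedure.
>
> 1. Draw $n$ uniformly from $\{d,2d,4d,\dots\}\cap[T]$. Split $[T]$ into cells of length $n$, the last possibly shorter. Fix a maximal $\varepsilon_n$-separated set $\Gamma\subseteq\mathcal W$.
> 2. Draw the first center uniformly from $\Gamma$. For each later center, draw $i\ge1$ with probability $2^{-i}$, and then a uniform point of $\Gamma$ within distance $i\varepsilon_n$ of the previous center.
> 3. Give each interval the radius $j\varepsilon_n$ with probability $2^{-j}$, for $j\ge1$.
> 4. With probability $1/2$, end the interval where its cell ends. Otherwise end it at a uniformly chosen remaining round of the cell.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 ensures, for every data sequence and all $u_1,\dots,u_T\in\mathcal W$,*
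$$\text{D-Reg}_T\lesssim\mathsf R_s(T,d,P_T).$$

### 3.4 Analysis of Algorithm 2

The main step is a local bound.

**Lemma 1.** *If $\rho\le6$, the regret of Algorithm 1 against $u_t=c+v_t$, for any $v\in\mathcal V_{n,\rho}$, is*
$$\lesssim\ d+\big(\rho+\rho^s\sqrt d\big)\sqrt n+n\rho^4\Lambda_n^{2s}/d.$$

*Proof sketch of Lemma 1 and Theorem 2.* Shift the prior to a distribution $Q$ under which $Z_t\sim\mathcal N(v_t,\sigma^2I_d)$. The local regret then has three parts.

**① Mixability regret.** Paths of bounded variation have short dyadic expansions, so $\mathrm{KL}(Q\|\nu)\le d/2$.

**② Tracking regret.** The linear term costs $\rho\sqrt n$, with no dependence on $d$. The remainder costs $\rho^s\sqrt{dn}$.

**③ Comparator gap.** Since $\tilde q_t(Z_t)$ is unbiased, only its variance is paid. This gives the last term of Lemma 1.

At $\rho\approx\varepsilon_n$, each part is $O(d)$, and so is the cost of describing the next center. About $T/n+P_T/\varepsilon_n$ intervals suffice, and optimizing over $n$ gives (1). Appendices A.3 and A.4 contain the proofs.

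**Remark 1** (Technical discussion). The terms $q_t$ are what make large $s$ difficult. Passing a cubic term to the tracker would call for nearly dimension-free bounds on the injective norm of a random sum of tensors. Bandeira et al. (2024) leave this open in the Euclidean case, even for independent summands. Mixability lets us spend a divergence of order $d$ per interval. At that resolution, the elementary inequality $\|A\|_F^2\le d^{j-1}\|A\|^2$ suffices for every order $j$.

## 4 Instantiation to Different Models

### 4.1 Models with Finitely Many Derivatives

For $s\ge2$, the last term of (1) exceeds the middle one exactly when $T/P<d^{(4s-1)/(2s-2)}$. Slower drift is as easy as in the exp-concave case. A bound that holds at all speeds must have a larger exponent of $d$.

**Corollary 1.** *For the squared or logistic loss and any $s\ge1$, the smallest $\alpha$ such that $\tilde O(d+d^\alpha T^{1/3}P_T^{2/3})$ regret is attainable for all $s$-smooth models is $\alpha=2/3$.*

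For example, take $T=d^2$ and $P=d$. Smooth models then force regret $\Omega(T)$, whereas linear models allow $O(T^{3/4})$ by the convex rate.

### 4.2 Polynomial Models

Non-convexity alone does not produce the new term. It disappears for polynomial models, such as those of phase retrieval and matrix factorization, because they have no Taylor remainder.

**Corollary 2.** *Let $s\ge2$, and let Assumptions 1 and 3 hold. Suppose each $h(\cdot,x)$ is a polynomial of degree below $s$, with $\|\nabla^jh(\cdot,x)\|\le1$ on $\mathcal W$ for all $j\ge0$. Then Algorithm 2, run with $\varepsilon_n=d/\sqrt n$ and $\mu=0$, has regret $\tilde O(d+d^{1/3}T^{1/3}P_T^{2/3})$ whenever $T\ge d^2(1+P_T)$.*

### 4.3 More Comparison with Related Work

- **Dynamic regret.** The Gaussian comparator and its comparator gap come from Zhang et al. (2025). Their gap, of order $d\sigma^2$ per round, reflects the bias that (5) removes. The middle term of (1) is the exp-concave rate of Li et al. (2026), and we include its lower bound only for completeness.
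- **Online nonparametric regression.** Using curvature at a coarse scale and linearized losses at finer scales follows Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015). For the squared loss, their chaining bounds give the $s=1$ upper bound up to logarithmic factors. Our tracker is the sequential Rademacher relaxation of Rakhlin et al. (2012).
- **Estimation of smooth functionals.** Unbiased estimation of Taylor polynomials, and bumps that encode the index of a packing point, are established tools for estimating a functional of a Gaussian mean (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). We adapt them to adversarial data and moving parameters.
- **The prior.** The process $Z_t$ is the tree noise of Dwork et al. (2010). Jacobsen et al. (2025) use related Hilbert-space embeddings of comparator paths.

To our knowledge, the last term of (1) for $s\ge2$ is new, both as an upper and as a lower bound on dynamic regret.

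**Limitations.** Our method is not computationally efficient, and its constants depend on $s$. The lower bound concerns the worst smooth model, and particular models can be easier, as Corollary 2 shows.

## 5 Extension to General Mixable Losses

For $s=2$ we have $q_t=0$, so no debiasing is needed. The tracker can then be run on $f_t$ itself, and $\ell$ needs no structure beyond mixability.

**Theorem 3.** *Let Assumption 1 hold, and let $\ell$ be any $\eta$-mixable loss on any prediction space. Suppose each $f_t$ is $\beta$-smooth on $\mathbb R^d$ and satisfies $\|\nabla f_t\|\le G$ on $\mathcal W$. Then a learner that does not know $P_T$ ensures*
$$\text{D-Reg}_T\le C\,\mathsf R_2(T,d,P_T),$$
*where $C$ depends only on $D,\eta,\beta,G$. This rate is optimal, already for the squared or logistic loss with $D=1$, $\beta=6$ and $G=4$.*

The gradient bound is the only hypothesis added to Theorem 1 of Zhang et al. (2025). It is automatic when $\ell\ge0$ and $f_t$ is bounded by a constant on $\mathcal W$, because $\|\nabla f_t\|^2\le2\beta f_t$. We do not treat unbounded gradients.

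## 6 Conclusion

We determined, up to constants, the minimax dynamic regret of nonlinear prediction at every integer order of smoothness. The Taylor polynomial of a model is no harder to track than a linear model, while the remainder adds an unavoidable term. It remains open which natural architectures exhibit this term, and for which of them the optimal rate can be attained efficiently.

## A Omitted Proofs for Section 3

### A.1 Useful Lemmas

A label *with signal* $\gamma$ is a random sign. It equals $+1$ with probability $(1+\gamma)/2$ for the squared loss, and with probability $1/(1+e^{-\gamma})$ for the logistic loss. In both cases, $z=\gamma$ minimizes the expected loss.

An *$(N,\gamma)$-block* consists of $dN$ rounds. A uniform $a\in\{\pm1\}^d$ is drawn independently of the earlier data and of the block's features. Each $i\in[d]$ is assigned $N$ fixed rounds. In these rounds $h(u_t,x_t)=a_i\gamma$, and the labels are drawn independently with that signal.

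**Lemma 2.** *If $0<\gamma\le1/(4\sqrt N)$, every learner has expected regret at least $dN\gamma^2/40$ on an $(N,\gamma)$-block.*

*Proof.* Consider a round assigned to $i$. Condition on the earlier blocks, the block's features, the other coordinates of $a$, and the learner's randomness. The learner's observations then depend on $a_i$ through fewer than $N$ labels.

The divergence between labels with signals $\gamma$ and $-\gamma$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}$ for the squared loss and $\gamma\tanh(\gamma/2)$ for the logistic loss. Both are at most $4\gamma^2$. By Pinsker's inequality, the two laws of the observations are within total variation $\sqrt{1/8}<1/2$. Hence $\Pr(a_iz_t\le0)\ge1/4$.

Given $a_i$, the expected excess loss is convex and nonnegative in $z_t$, and it vanishes at $a_i\gamma$. When $a_iz_t\le0$, it is therefore at least its value at $0$. That value is $\gamma^2$ for the squared loss. For the logistic loss, Pinsker's inequality bounds it below by $\frac12\tanh^2(\gamma/2)\ge\gamma^2/10$. Summing over the rounds proves the claim. ∎

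**Lemma 3** (Tracker). *For all $n,\rho,\mu$, there is a strategy that chooses a finitely supported distribution $\pi_t$ on $\{\|v\|\le\rho\}$ from $\phi_1,\dots,\phi_{t-1}$ and ensures*
$$\sum_{t=1}^n\mathbb E_{\pi_t}[\phi_t]-\sum_{t=1}^n\phi_t(v_t)\le C(1+\mu\sqrt d)\rho\sqrt n$$
*for all $\phi_1,\dots,\phi_n\in\mathcal F_\mu$ and all $v\in\mathcal V_{n,\rho}$. Here $C$ is an absolute constant.*

*Proof.* Let $\mathcal U\subset\mathcal V_{n,\rho}$ be a finite $(\rho/n)$-net for the distance $\max_t\|v_t-v'_t\|$. Restricting the comparators to $\mathcal U$ costs at most $(1+\mu)\rho$.

*The strategy.* For $\phi\in\mathcal F_\mu$, define $F_t^\phi\in\mathbb R^{\mathcal U}$ by $F^\phi_t(v)=-\phi(v_t)$. With $\xi$ a uniform sign, define functions on $\mathbb R^{\mathcal U}$ by
$$\Psi_n(L)=\max_{v\in\mathcal U}L(v),\qquad\Psi_{t-1}(L)=\sup_{\phi\in\mathcal F_\mu}\mathbb E_\xi\Psi_t(L+2\xi F_t^\phi).$$
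Each $\Psi_t$ is finite, convex and coordinatewise nondecreasing, and it commutes with adding a constant to all coordinates. Its subgradients are therefore probability vectors.

Write $F_t=F_t^{\phi_t}$ and $L_t=F_1+\dots+F_t$. Let $p_t$ be the subgradient of $\Psi_t$ at $L_{t-1}$ of least norm, which is a measurable choice. Let $\pi_t$ be the law of $v_t$ under $v\sim p_t$.

The function $\Delta(F)=\Psi_t(L_{t-1}+F)-\Psi_t(L_{t-1})-\langle p_t,F\rangle$ is convex, nonnegative and zero at $0$. Thus $\Delta(F_t)\le\frac12\Delta(2F_t)+\frac12\Delta(-2F_t)$, which rearranges to
$$\Psi_t(L_t)+\mathbb E_{\pi_t}[\phi_t]\le\mathbb E_\xi\Psi_t(L_{t-1}+2\xi F_t)\le\Psi_{t-1}(L_{t-1}).$$
Summing over $t$ bounds the regret against $\mathcal U$ by
$$\Psi_0(0)=2\sup\ \mathbb E\max_{v\in\mathcal U}\sum_t\xi_t\big(\langle b_t,v_t\rangle+r_t(v_t)\big).$$
The supremum is over admissible $(b_t,r_t)$ that depend only on $\xi_1,\dots,\xi_{t-1}$.

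*Bounding $\Psi_0(0)$.* For any square-integrable martingale differences $\delta_t\in\mathbb R^d$, summation by parts and Doob's inequality give
$$\mathbb E\max_{v\in\mathcal U}\sum_t\langle\delta_t,v_t\rangle\le2\rho\,\mathbb E\max_j\Big\|\sum_{t\le j}\delta_t\Big\|\le4\rho\Big(\sum_t\mathbb E\|\delta_t\|^2\Big)^{1/2}.\tag{6}$$
Taking $\delta_t=\xi_tb_t$ bounds the linear part by $4\rho\sqrt n$.

By the Azuma–Hoeffding bound, the process $X_v=\sum_t\xi_tr_t(v_t)$ satisfies the hypothesis of Lemma 6 on $\mathcal U\subset\mathbb R^{dn}$. Applying that lemma, and then (6) with standard Gaussian $\delta_t$, gives $\mathbb E\max_vX_v\le4C_0\mu\rho\sqrt{dn}$. ∎

**Lemma 4** (Debiasing). *Let $q$ be a real polynomial, let $\tilde q$ be as in (5), and let $Z\sim\mathcal N(v,\sigma^2I_d)$. Then $\mathbb E[\tilde q(Z)]=q(v)$ and*
$$\mathrm{Var}(\tilde q(Z))\le\sum_{j\ge1}\sigma^{2j}d^{j-1}\|\nabla^jq(v)\|^2.$$

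*Proof.* Write $Z=v+\sigma\zeta$. The Hermite polynomials $\mathrm{He}_\alpha(\zeta)=\mathbb E_{\zeta'}(\zeta+\mathrm i\zeta')^\alpha$ are orthogonal, with $\mathrm{He}_0=1$ and $\mathbb E[\mathrm{He}_\alpha^2]=\alpha!$. Expanding $q$ around $v$ gives
$$\tilde q(Z)=\sum_\alpha\frac{\sigma^{|\alpha|}}{\alpha!}\,\partial^\alpha q(v)\,\mathrm{He}_\alpha(\zeta).$$
So the mean is $q(v)$, and the variance is $\sum_{j\ge1}\sigma^{2j}\|\nabla^jq(v)\|_F^2/j!$. Finally, fixing $j-1$ indices of a $j$-linear form $A$ leaves a vector of norm at most $\|A\|$. Hence $\|A\|_F^2\le d^{j-1}\|A\|^2$. ∎

### A.2 Proof of Theorem 1

**Smoothness.** For a unit vector $e$, we have $\psi(v+\tau e)=\chi(\|v\|^2+2\tau\langle v,e\rangle+\tau^2)$. Its first $s$ derivatives at $\tau=0$ vanish when $\|v\|>1/5$, and are otherwise bounded in terms of $s$ alone. By polarization, $\|\nabla^j\psi\|\le C_s$ for $j\le s$, independently of $d$.

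The bumps in (3) have disjoint supports. For a bump feature we thus get $\|\nabla^jh\|\le\kappa C_s\varepsilon^{s-j}\le1$ for $0\le j\le s$, once $\kappa\le1/C_s$. Linear features satisfy Definition 2 directly.

We now give two random instances. In both, any leftover rounds keep the comparator fixed, use a linear feature, and draw labels with signal $h(u_t,x_t)$. Such rounds have nonnegative expected regret.

**The static term.** Let $\delta_j=16^{-j}/2$ and $N_j=16^{2sj}$ for $j\ge0$. Let $J\ge1$ be the largest integer with $d\sum_{j<J}N_j\le T$. Then $T/d<2\cdot16^{2sJ}$, so $J\gtrsim\ln(eT/d)$.

Draw independent uniform sign vectors $a^0,\dots,a^{J-1}$, and put $c_j=\sum_{l<j}\delta_l\theta_{a^l}$. Use the fixed comparator $u=c_J$, which lies in $\mathcal W$. Block $j$ presents each feature $(c_j,\delta_j,i)$ exactly $N_j$ times. Since
$$\big\|(u-c_j)/\delta_j-\theta_{a^j}\big\|\le1/15<1/8,$$
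we have $h(u,(c_j,\delta_j,i))=\kappa\delta_j^sa^j_i$.

The earlier data and the features of block $j$ are therefore independent of $a^j$. So this is an $(N_j,\kappa2^{-s}/\sqrt{N_j})$-block. By Lemma 2, the expected regret is $\gtrsim dJ\gtrsim d\ln(eT/d)$.

**The path terms.** Set
$$A=(dTP^2)^{1/3},\qquad B=\big(T(dP)^{2s}\big)^{1/(2s+1)},\qquad R=\min\{T,\max\{A,B\}\}.$$
Since $\mathsf R_s\le d\ln(eT/d)+2R$, it remains to force regret $\gtrsim R$. The static instance does so if $R\le8d$, so assume $R>8d$.

Use $K=\lfloor R/(4d)\rfloor$ blocks of length $n=dN$, where $N=\lceil T/R\rceil$. They occupy at most $T/2$ rounds. In each block, draw a fresh $a$ and proceed as follows.

- If $\varepsilon_n=\sqrt{d/N}$, use the linear features and the comparator $a/(4\sqrt N)$. This is an $(N,1/(4\sqrt N))$-block.
- Otherwise $\varepsilon_n=N^{-1/(2s)}$. Use the features $(0,\varepsilon_n,i)$ and the comparator $\varepsilon_n\theta_a$. This is an $(N,\kappa/\sqrt N)$-block.

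By Lemma 2, the expected regret is $\gtrsim Kd\gtrsim R$. All comparators have norm at most $\varepsilon_n\le1$, so
$$P_T\le2K\varepsilon_n\le\min\Big\{\sqrt{\frac{R^3}{dT}},\ \frac Rd\Big(\frac RT\Big)^{\frac1{2s}}\Big\}\le P.$$
For the last step, the first entry is at most $P$ if $R\le A$, and the second is at most $P$ if $R\le B$.

In each instance, some realization of the data and comparators attains at least the average regret. ∎

### A.3 Proof of Lemma 1

Fix the data and a path $v\in\mathcal V_{n,\rho}$, and set $v_0=0$. Let $z_t$ be the output of Algorithm 1.

**① Mixability regret.** Each suffix $[j,2^{\Lambda-1}]$ is a disjoint union of at most $\Lambda$ dyadic intervals. Assign $v_j-v_{j-1}$ to each of these intervals, and sum the assignments over $j\le n$. This gives vectors $m_I$ with $\sum_{I\ni t}m_I=v_t$. The triangle inequality gives $(\sum_I\|m_I\|^2)^{1/2}\le\sqrt\Lambda\,\rho$.

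Let $Q$ be $\nu$ shifted by $(m_I)$. Each round lies in exactly $\Lambda$ dyadic intervals, so $Z_t\sim\mathcal N(v_t,\sigma^2I_d)$ under $Q$. Moreover, $\mathrm{KL}(Q\|\nu)\le\Lambda^2\rho^2/(2\sigma^2)=d/2$. Lemma 5 gives
$$\sum_t\ell(z_t,y_t)\le\mathbb E_Q\sum_t\ell(z_t^\omega,y_t)+\frac d{2\eta}.\tag{7}$$

**② Tracking regret.** Put $\hat z_t^\omega=h(c,x_t)+\tilde q_t(Z_t)+\phi_t(v_t)$. For every $\omega$, convexity of $\ell$ and Lemma 3 give
$$\sum_t\big(\ell(z_t^\omega,y_t)-\ell(\hat z_t^\omega,y_t)\big)\le\sum_t\ell'(z_t^\omega,y_t)\big(\mathbb E_{\pi_t^\omega}[\phi_t]-\phi_t(v_t)\big)\lesssim\big(\rho+\rho^s\sqrt d\big)\sqrt n.\tag{8}$$

**③ Comparator gap.** By (4), $\hat z_t^\omega=h(u_t,x_t)+\tilde q_t(Z_t)-q_t(v_t)$. By Lemma 4, its mean under $Q$ is $h(u_t,x_t)$.

The polynomial $q_t$ has no linear term, and $\|v_t\|\le\rho\le6$. Hence $\|\nabla q_t(v_t)\|\lesssim\rho$, and $\|\nabla^jq_t(v_t)\|\lesssim1$ for $j\ge2$. Smoothness of $\ell$ and Lemma 4 give
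$$\mathbb E_Q[\ell(\hat z_t^\omega,y_t)]-f_t(u_t)\le\frac H2\mathrm{Var}_Q(\tilde q_t(Z_t))\lesssim\sigma^2\rho^2+\sum_{j=2}^{s-1}\frac{(\rho\Lambda)^{2j}}d\lesssim\frac{\rho^4\Lambda^{2s}}d.\tag{9}$$
Summing (9) over $t$ and combining it with (7) and (8) completes the proof. ∎

### A.4 Proof of Theorem 2

Fix a scale $n$ from Step 1 of Algorithm 2. Write
$$\varepsilon=\varepsilon_n,\qquad\Lambda=\Lambda_n,\qquad\lambda=\max\{1,\Lambda/d\},\qquad M=T/n+P_T/\varepsilon.$$
Note that $\sqrt{d/T}\le\varepsilon\le1$ and $\lambda\le\Lambda$.

**Choosing a schedule.** Split each cell greedily into maximal intervals whose internal path length is at most $\lambda\varepsilon$. If an interval ends before its cell does, its internal path and the next step together exceed $\lambda\varepsilon$. So at most $P_T/(\lambda\varepsilon)$ intervals end early, and there are at most $2M$ intervals in total.

Let $P^{(k)}$ be the internal path length of interval $k$. Choose $c_k\in\Gamma$ within $\varepsilon$ of its first comparator. Set $j_k=\lceil1+P^{(k)}/\varepsilon\rceil$ and $\rho_k=j_k\varepsilon$. On this interval, $u_t-c_k$ belongs to the path class of radius $\rho_k$.

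Let $i_k$ be the least positive integer with $\|c_{k+1}-c_k\|\le i_k\varepsilon$. The triangle inequality gives
$$\rho_k\le3\lambda\varepsilon,\qquad\sum_kj_k\lesssim M,\qquad\sum_ki_k\lesssim M.$$

**Prior mass of the schedule.** A ball of radius $r$ contains at most $(1+2r/\varepsilon)^d$ points of $\Gamma$. The negative logarithm of the prior mass is at most the sum of the following costs.

- The factor $1/2$, the scale and the first center together cost $\lesssim d\ln(eT/d)$.
- Each later center costs at most $i_k\ln2+d\ln(1+2i_k)\le3di_k$.
- Each radius costs $j_k\ln2$.
- Ending with the cell costs at most $\ln2$.
- Ending early costs at most $\ln(2n)\le\Lambda$. These costs total at most $\Lambda P_T/(\lambda\varepsilon)\le dP_T/\varepsilon$.

The sum is $\lesssim d\ln(eT/d)+dM$.

**Regret of the schedule.** If $\lambda=1$, then $\rho_k\le3$. If $\lambda>1$, then $d<\Lambda$ and $\rho_k\le3\Lambda/\sqrt n\le6$. So Lemma 1 applies to every interval. Its bound increases with the horizon, so we evaluate it at $n$. We show that each of its terms is $\lesssim dj_k$.

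- By (2), $\rho_k\sqrt n\le dj_k$.
- Consider $\rho_k^s\sqrt{dn}$, and note that (2) gives $\varepsilon^s\sqrt{dn}\le d$. If $s=1$, the term is at most $dj_k$. If $\lambda=1$, it is at most $3^sd$. If $s\ge2$ and $\lambda>1$, it is at most $(3\Lambda)^s\sqrt\Lambda\,n^{(1-s)/2}\lesssim1$.
- For the last term, we claim that $n\varepsilon^4/d^2\le n^{-1/(3s)}$. If $n\ge d^{3/2}$, the left side is at most $\varepsilon^2\le(d/n)^{1/s}\le n^{-1/(3s)}$. Otherwise it is at most $n/d^2\le n^{-1/3}$. It follows that $n\rho_k^4\Lambda^{2s}/d\lesssim d\,n^{-1/(3s)}\Lambda^{2s+4}\lesssim d$.

The schedule therefore has regret $\lesssim dM$.

**Combining the results.** By Lemma 5 and (2), every scale $n$ satisfies
$$\text{D-Reg}_T\lesssim d\ln\frac{eT}d+\frac{dT}n+P_T\sqrt n+dP_T\Big(\frac nd\Big)^{\frac1{2s}}.\tag{10}$$
Let $R=\mathsf R_s(T,d,P_T)$, which lies in $[d,T]$.

*Case 1: $R=T$.* Comparing with the constant prediction gives regret at most $GT+(\ln2)/\eta$.

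*Case 2: $R<T$.* Choose the scale $n\in(dT/(2R),\,dT/R]$. By (1), we have $R\ge d\ln(eT/d)$, $R^3\ge dTP_T^2$ and $R^{2s+1}\ge T(dP_T)^{2s}$. Each term of (10) is then at most $2R$. ∎

## B Omitted Proofs for Sections 4 and 5

### B.1 Proof of Corollary 1

For $x\ge0$ we have $\min\{1,x^{2s/(2s+1)}\}\le x^{2/3}$. With $x=dP_T/T$, Theorem 2 shows that $\alpha=2/3$ is attainable.

Conversely, take $T=d^2$ and $P=d$. Theorem 1 gives regret $\gtrsim d^2$, while the proposed bound is $\tilde O(d+d^{\alpha+4/3})$. Hence $\alpha\ge2/3$. ∎

### B.2 Proof of Corollary 2

Here $\phi_t$ is linear, and the proof of Lemma 1 uses derivatives of $h$ only at $c\in\mathcal W$. So the lemma holds without the term $\rho^s\sqrt{dn}$.

Let $R=\max\{d,(dTP_T^2)^{1/3}\}$. The hypothesis gives $R\le T/d$. The scale $n\in(dT/(2R),\,dT/R]$ thus has $\varepsilon_n\le\sqrt2$, and the schedule of Appendix A.4 still satisfies $\rho_k\le6$.

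The cost of its prior mass and the bound $\rho_k\sqrt n\le dj_k$ are unchanged. The last term of Lemma 1 is $\lesssim d\Lambda^{2s+4}$ per interval, since $n\varepsilon_n^4\le2d^2$. The regret is therefore $\tilde O(dT/n+P_T\sqrt n)=\tilde O(R)$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Replace Algorithm 1 by a single tracker with $\mu=\rho$, and give it the functions
$$\phi_t(v)=\frac{f_t(c+v)-f_t(c)}{\max\{G,\beta\}}\in\mathcal F_\rho.$$
Predict by applying Definition 1 to the law of $h(c+v,x_t)$ under $v\sim\pi_t$. Jensen's inequality gives $\ell(z_t,y_t)\le\mathbb E_{v\sim\pi_t}[f_t(c+v)]$. By Lemma 3, the local regret is $O((\rho+\rho^2\sqrt d)\sqrt n)$, which implies the bound of Lemma 1 for $s=2$.

In Algorithm 2, replace the constant prediction by $h(w_0,x_t)$ for a fixed $w_0\in\mathcal W$. By the gradient bound and smoothness, its regret is at most $(2GD+2\beta D^2)T$. Appendix A.4 now applies with $s=2$.

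**Lower bound.** Take the model (3) with $s=2$. We have
$$\nabla f_t=\ell'\,\nabla h,\qquad\nabla^2f_t=\ell''\,\nabla h\nabla h^\top+\ell'\,\nabla^2h.$$
Both losses have $0\le\ell''\le2$, and $|\ell'|\le4$ wherever $|h|\le1$. Linear features have $\nabla^2h=0$. Bump features have $|h|\le1$ on all of $\mathbb R^d$. Hence $f_t$ is $6$-smooth on $\mathbb R^d$ and $\|\nabla f_t\|\le4$ on $\mathcal W$, so Theorem 1 gives the claim. ∎

## C Technical Lemmas

**Lemma 5** (Aggregation; see Vovk, 2001). *Let $\ell$ be $\eta$-mixable, and let experts $\omega$ with prior $\nu$ make measurable predictions $z_t^\omega$. Obtain $z_t$ by applying Definition 1 to the law of $z_t^\omega$ under weights proportional to $\exp(-\eta\sum_{\tau<t}\ell(z_\tau^\omega,y_\tau))\,\nu(\mathrm d\omega)$. Then, for every distribution $Q$,*
$$\sum_t\ell(z_t,y_t)\le-\frac1\eta\ln\mathbb E_\nu\Big[e^{-\eta\sum_t\ell(z_t^\omega,y_t)}\Big]\le\mathbb E_Q\sum_t\ell(z_t^\omega,y_t)+\frac{\mathrm{KL}(Q\|\nu)}\eta.$$

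**Lemma 6** (Talagrand's comparison inequality; Vershynin, 2018, Corollary 8.6.3). *Let $(X_v)_{v\in\mathcal U}$ be a centered process on a finite set $\mathcal U\subset\mathbb R^m$. Suppose that $\mathbb E[e^{\tau(X_v-X_{v'})}]\le e^{\tau^2\mu^2\|v-v'\|^2/2}$ for all $v,v'\in\mathcal U$ and $\tau\in\mathbb R$. Then, for an absolute constant $C_0$ and $\zeta\sim\mathcal N(0,I_m)$,*
$$\mathbb E\max_{v\in\mathcal U}X_v\le C_0\,\mu\,\mathbb E\max_{v\in\mathcal U}\langle\zeta,v\rangle.$$
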